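# The Cost of Composing Autoregressive Models in Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding logits composes autoregressive experts correctly when they control disjoint sets of tokens. We determine how far this guarantee extends, for any decoder, when the experts instead control disjoint sets of unknown *features*. For length $\ell$, binary tokens and a uniform background, the optimal number of next-token queries is linear in $\ell$ if each feature reads one token, $2^{\Theta(\sqrt{\ell\log\ell})}$ if it reads two, and $2^{\Theta(\ell)}$ if it reads three. The lower bounds need only two experts with bounded logits and exact factorization. The matching decoder for two-token features allows nonlinear features and up to $\ell$ experts. We also find the optimal dependence on the vocabulary size and, for two binary experts, on the smallest next-token probability of an arbitrary background. In particular, the feature-space theorem of Kumar, Bucarelli and Natale is false as stated, and no decoder with polynomially many queries can restore it.

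## 1 Introduction

A model tuned for style and a model tuned for content influence the same words. A theory of composition that covers such a pair has to allow experts that share tokens and are independent only in some other representation of the text.

Kumar, Bucarelli and Natale [KBN26] combine experts $p_1,\dots,p_k$ with a background $p_b$ through the rule

$$
\hat p(y_t\mid y_{<t})=\frac{1}{Z_t(y_{<t})}\,p_b(y_t\mid y_{<t})\prod_{i=1}^k\frac{p_i(y_t\mid y_{<t})}{p_b(y_t\mid y_{<t})}. \tag{1}
$$

Their Theorem 1 concerns experts that modify disjoint, independent blocks of tokens. In that case $\hat p$ is *projective*: it reproduces each expert's distribution on that expert's block. The rule needs one pass and no knowledge of the blocks. Their Theorem 3 claims the same conclusion when the blocks appear only after an invertible change of coordinates $\mathcal D$.

The proof of that claim drops the normalizers $Z_t$, and so identifies $\hat p$ with the sequence-level composition

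$$
p^*(y)=p_b(y)\prod_{i=1}^k\frac{p_i(y)}{p_b(y)}. \tag{2}
$$

The distribution $p^*$ is projective [BNB+25], but it can differ from $\hat p$.

### Example: two tokens that should agree

Let $p_b$ be uniform on $\{0,1\}^2$, and take the features $y_2$ and $y_1\oplus y_2$. Expert 1 makes the first feature zero with probability $3/4$, and expert 2 does the same for the second. Each leaves the other feature uniform and independent. The feature map permutes four points of the plane, so it extends to a diffeomorphism and the hypotheses of [KBN26, Theorem 3] hold.

All three models draw $y_1$ uniformly. Rule (1) then picks $y_2=0$ with probability $9/10$ if $y_1=0$, and with probability $1/2$ if $y_1=1$. Thus $\hat p(y_2=0)=7/10$, whereas projectivity requires $3/4$.

Looking one token ahead would repair this example. **Can a better decoder always compose efficiently, provided that the features are this simple?** We show that it cannot, and we determine the cost up to a constant factor in the exponent.

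**Our Contributions**

- For a uniform background and a vocabulary whose size $q$ is a power of two, we prove the following trichotomy (Theorems 1 and 2).

| Tokens read by each feature | Optimal number of queries |
|---|---|
| one | at most $(k+1)\ell$, by [KBN26, Theorem 1] |
| two | $2^{\Theta(\sqrt{\ell\,\log q\,\log(\ell q)})}$ |
| three or more | $q^{\Theta(\ell)}$ |

- For two binary experts and backgrounds with next-token probabilities at least $2^{-B}$, we show that two-token features cost $2^{\Theta(\sqrt{B\ell\log(2\ell/B)})}$ queries (Theorem 3).

**Paper organization:** Section 2 discusses earlier work. Section 3 states the results and sketches their proofs, and Section 4 concludes. Appendix A collects notation, and Appendix B contains the full proofs.

## 2 Related Work

**Projective Composition.** Bradley et al. [BNB+25] introduced projective composition and showed that (2) commutes with changes of coordinates. They proved that reverse diffusion samples it when the change is orthogonal, and observed that sampling can be difficult in other feature spaces. The work [KBN26] adapts this framework to autoregressive models. We keep its factorization assumption and optimize over all decoders. We know of no earlier query lower bound under this assumption, and of no earlier subexponential decoder for unknown two-token features.

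**Global Normalization and Constrained Generation.** The difference between local and global normalization is well known [AAW+16]. Chan et al. [CLK+26] use sequential Monte Carlo to sample sequence-level ensembles, and Golowich et al. [GCR+26] analyze particle methods guided by approximate value functions. The closest lower bound is due to Botta et al. [BLM+25], who show that generating a string under a parity constraint can take exponentially many queries. Their instance hides one exceptional prefix and makes no factorization promise. Under our promise the composition always exists and its probabilities are easy to evaluate. Theorem 2 shows that the promise can also rule out exponential hardness.

**Hidden Subspaces and Sampling Techniques.** Our lower bounds adapt the classical collision argument for Simon's problem [Sim97]. Variants of that problem with low-weight periods and general subspaces appear in [SKZ+24, CCM26]. Our hidden subspaces must in addition have very sparse defining equations, and must remain hidden when all prefix marginals can be queried exactly. For three-token features we randomize Spielman's codes [Spi96], in the spirit of linear-size hashing [IKOS08]. Our decoders borrow learning from counterexamples [Ang88], exchanges between independent samples [Hou01], and auxiliary variables that cancel an unknown normalizer [MPRB06].

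## 3 Theory: The Query Cost of Composition

We fix the prompt and omit it from the notation. Models are distributions of full support on $\mathcal X^\ell$, where $|\mathcal X|=q\ge2$. Logarithms are in base two, and $\mathrm{TV}$ is total variation distance.

**Definition 1 (Factorization with arity $d$).** An *instance* consists of models $(p_b,p_1,\dots,p_k)$, a bijection $\mathcal D:\mathcal X^\ell\to\mathcal X^\ell$, and a partition $[\ell]=M_0\uplus\dots\uplus M_k$ whose parts may be empty. Writing $\Pi_i y=\mathcal D(y)_{M_i}$, we require distributions $a_i,b_i$ such that

$$
p_b(y)=\prod_{j=0}^k b_j(\Pi_jy),\qquad p_i(y)=p_b(y)\,\frac{a_i(\Pi_iy)}{b_i(\Pi_iy)}\quad(1\le i\le k).
$$

The coordinates of $\mathcal D$ are called *features*. The instance has *arity $d$* if each feature depends on at most $d$ tokens.

This is the factorized-conditionals property of [KBN26] in the coordinates $\mathcal D$. It gives $p^*(y)=b_0(\Pi_0y)\prod_i a_i(\Pi_iy)$.

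**Definition 2 (Decoder).** A *query* names a model and a prefix, and returns the exact next-token distribution. A *decoder* is a randomized algorithm that makes adaptive queries and outputs a string. It knows the numerical parameters, but neither $\mathcal D$ nor the partition. It *succeeds* if its output law $\mu$ satisfies

$$
\mathrm{TV}(\Pi_i\#\mu,\ \Pi_i\#p_i)\le 1/10\qquad(1\le i\le k),
$$

where $\#$ denotes pushforward. Its cost is its worst-case number of queries.

This definition covers lookahead, backtracking, particle methods and Markov chains. Sampling from a model, or evaluating the probability of a string, takes $\ell$ queries. Reading all the models completely takes at most $(k+1)q^\ell$ queries. At arity one, $\mathcal D$ only reorders and relabels tokens, so rule (1) is exact.

### 3.1 Lower bounds for every decoder

Put $\Psi=\sqrt{\ell\,\log q\,\log(\ell q)}$.

**Theorem 1 (Hardness of Feature-space Composition).** There is an absolute constant $\beta>0$ with the following property. Let $q$ be a power of two and let $k\ge2$. For every decoder making at most $2^{\beta\Psi}$ queries, some instance of arity two has

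$$
\mathrm{TV}(\mu,p^*)\ge1-o(1),\qquad \max_i\mathrm{TV}(\Pi_i\#\mu,\Pi_i\#p_i)\ge\tfrac12-o(1),
$$

as $\ell\to\infty$, uniformly in $q$. The same holds at arity three for decoders making at most $q^{\beta\ell}$ queries. In these instances the background is uniform, the features are linear over $\mathbb F_q$, and all next-token probabilities are at least $1/(16q)$.

*Proof sketch.* Split the string as $(x,z)$. Expert 1 prefers $z\approx0$, and expert 2 prefers $z\approx G(x)$ for a random function $G$. Composing them requires an $x$ with $G(x)\approx0$. We impose a hidden symmetry $G(x+Hz)=G(x)+z$, so that the experts act on the independent features $z$ and $x+Hz$. The symmetry is invisible until two queried points differ by an element of the image of $H$. Before that happens, the decoder can only guess. At arity two, the columns of $H$ have disjoint supports. Lengthening $z$ then makes guessing harder but makes the columns easier to find, and balancing the two effects gives $\Psi$. At arity three, a good code removes this tradeoff. See Appendix B.1. ∎

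### 3.2 Composing under two-token features

The bound at arity two cannot be improved, even with nonlinear features or more experts.

**Theorem 2 (Subexponential Composition).** Let $q\ge2$, $k\le\ell$ and $0<\varepsilon<1$. There is a decoder that makes $2^{O(\Psi)}\varepsilon^{-3}$ queries and achieves $\mathrm{TV}(\mu,p^*)\le\varepsilon$ on every instance of arity two with uniform background.

*Proof sketch.* View each expert's features as the edges of a graph on token positions. Altogether these graphs have at most $\ell/s$ components with more than $s$ vertices. Guess the feature map, draw one string from each expert, and recombine their features. Keep the result only if it agrees with each draw on that expert's large components. For a correct guess, this happens with probability at least $q^{-\ell/s}$. The result is then reached from each draw by edits of at most $s$ tokens, which we check with queries. A failed check eliminates one of at most $k(\ell q^2)^s$ possible edits. The total cost is $2^{O(s\log(\ell q)+(\ell/s)\log q)}$, and we optimize $s$. See Appendix B.2. ∎

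For large vocabularies, $q\ge\ell$, the optimal cost at arity two is therefore $q^{\Theta(\sqrt\ell)}$.

### 3.3 Composing with an arbitrary background

We now let the background be unknown, with arbitrary dependence inside each block of features.

**Theorem 3 (Dependence on the Background).** Let $q=k=2$, let $\ell$ be sufficiently large, and let $1\le B\le\ell$ be an integer. Consider all instances of arity two in which every next-token probability of $p_b$ is at least $2^{-B}$. The least cost of a decoder that succeeds on all of them is

$$
2^{\Theta(\Phi)},\qquad \Phi=\sqrt{B\ell\log(2\ell/B)},
$$

with absolute implied constants. Moreover, $2^{O(\Phi)}\varepsilon^{-2}$ queries suffice for $\mathrm{TV}(\mu,p^*)\le\varepsilon$.

*Proof sketch.* The decoder exchanges guessed blocks of features between draws from $p_1$ and $p_2$. This gives a candidate and a leftover string, and a rejection step based on the leftover removes the selection bias. Every exchange, correct or not, preserves the XOR of the two strings. This invariant shows that a wrong guess cannot miss part of $p^*$ without failing checks. For the lower bound, expert 1 requests a suffix of length $m$ whose background probability is $2^{-Bm}$. We hide the tokens that expert 2 pairs with this suffix by cancelling their contribution to its prefix marginals. See Appendix B.3. ∎

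### 3.4 Length Generalization

The instances of Theorem 1 exist at every large length, and their factorization is exact. Yet any decoder with polynomially many queries, including rule (1), has worst-case distance from $p^*$ tending to one. Feature-space factorization at the target length is therefore not sufficient for length generalization. The token-space guarantees in [KBN26, Theorems 1 and 2] are unaffected.

## 4 Conclusion

When features are measured by the number of tokens they read, worst-case polynomial composition stops at one token. With a uniform background, two-token features have stretched-exponential cost. Three-token features already require a fixed power of the cost of reading the models completely.

**Limitations.** We count queries, and our decoders perform exhaustive computation between them. The hard instances contain random tables and features that link distant positions, so they do not describe typical trained models. Methods that inspect model weights lie outside Definition 2. For nonuniform backgrounds, our matching upper bound covers only two experts over binary tokens.

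## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\ell,\ q,\ k$ | Length, vocabulary size, number of experts |
| $\Pi_i y$ | Features controlled by expert $i$ |
| $p^*,\ \mu$ | Composition (2) and the decoder's output law |
| $\mathrm{wt}(v)$ | Number of nonzero coordinates of $v$ |
| $H$ | Hidden random injective $n\times m$ matrix |
| $\rho$ | $\max_{v\ne0}\Pr[v\in\operatorname{im}H]$ |

All fields below have characteristic two, so vector addition and subtraction coincide.

## Appendix B: Main Theory

### B.1 Lower bounds with a uniform background

We use one result from coding theory, the existence of good codes with linear-size encoders [Spi96], in the following form. There are constants $C_0,\alpha_0>0$ such that, for every $m$, some circuit of at most $C_0m$ XOR gates of fan-in at most two has at least $\alpha_0m$ nonzero gates on every nonzero input in $\mathbb F_2^m$.

**Lemma 1 (Hidden matrices).** Let $q$ be a power of two.

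(a) If $s\ge1$ and $n\ge s(m+1)$, there is a random injective $H\in\mathbb F_q^{n\times m}$ with at most one nonzero entry per row and $\rho\le((m+1)(q-1))^{-(s-1)}$.

(b) There is an absolute constant $C$ such that, if $n\ge Cm$, there are a random injective $H\in\mathbb F_q^{n\times m}$ and a random invertible $L\in\mathbb F_q^{n\times n}$ with $\rho\le q^{-2m}$, for which each coordinate of $L(x+Hz)$ reads at most three coordinates of $(x,z)$.

*Proof.* (a) Stack $s$ independent $(m+1)\times m$ blocks and pad with zero rows. In each block, assign the columns to distinct uniformly random rows, and fill these $m$ places with independent uniform nonzero entries.

If $\mathrm{wt}(z)=j$, each block of $Hz$ is uniform on the $N_j=\binom{m+1}{j}(q-1)^j$ vectors of weight $j$. Given $v\neq0$, the equation $Hz=v$ fixes $j\in[1,m]$, and at most $N_j$ vectors $z$ have that weight. Hence $\Pr[v\in\operatorname{im}H]\le N_j^{1-s}$. Finally, $N_j\ge(m+1)(q-1)$.

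(b) Evaluate Spielman's circuit over $\mathbb F_q$. Expanding a nonzero input in an $\mathbb F_2$-basis of $\mathbb F_q$ shows that at least $\alpha_0m$ gates are still nonzero. For each gate, add $\lceil3/\alpha_0\rceil$ gates that multiply its value by independent uniform field elements. Pad with zero gates to reach $n$ gates, and let $Hz$ list all gate values on input $z$.

This map is injective. For $z\ne0$, at least $3m$ coordinates of $Hz$ are independent and uniform. A union bound over $z$ gives $\rho\le q^{m}q^{-3m}$.

In topological order, the gate equations read $Hz=AHz+Rz$. Here $A$ is strictly lower triangular, and each row of $(A\ R)$ has at most two nonzero entries. Taking $L=I+A$ gives $L(x+Hz)=x+Ax+Rz$. ∎

**Lemma 2 (Hiding).** Attach a random *view* $V_x$ to each $x\in\mathbb F_q^n$. Suppose that, given $H$, the families of views in different cosets of $\operatorname{im}H$ are independent, and each view has a law that depends on neither $x$ nor $H$. Then the transcript of an algorithm that adaptively inspects at most $N$ views is within total variation $N^2\rho$ of its transcript on fully independent views with that law.

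*Proof.* Run the algorithm on independent views, and draw $H$ independently. We can couple the real experiment to give the same answers until two distinct inspected points lie in one coset. In the independent experiment, the inspected points do not depend on $H$. Each pair therefore lies in one coset with probability at most $\rho$. ∎

**Proof of Theorem 1.** It suffices to take $k=2$, since further experts can equal the background. Identify $\mathcal X$ with $\mathbb F_q$ and write $y=(x,z)\in\mathbb F_q^n\times\mathbb F_q^m$, where $n=\ell-m$. Draw $H$ and $L$ from Lemma 1, with $L=I$ in case (a). The features

$$
\Pi_1y=z,\qquad \Pi_2y=L(x+Hz)
$$

form a bijection. Its arity is two in case (a) and three in case (b).

*The models.* Choose $G:\mathbb F_q^n\to\mathbb F_q^m$ independently and uniformly at one representative of each coset of $\operatorname{im}H$. Extend it by $G(x+Hz)=G(x)+z$, which is well defined because $H$ is injective. Let $\nu$ be the product law on $\mathbb F_q^m$ in which each coordinate is set to zero with probability $15/16$ and is otherwise uniform. Define

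$$
p_b=q^{-\ell},\qquad p_1(x,z)=q^{-n}\nu(z),\qquad p_2(x,z)=q^{-n}\nu(G(x)+z).
$$

Under $p_b$, the two blocks of features are independent and uniform. The model $p_1$ is a function of $z$, and $p_2$ is a function of $x+Hz$. Hence Definition 1 holds. Every model draws $x$ uniformly, and all next-token probabilities are at least $1/(16q)$.

*What composition requires.* Consider the events

$$
E_1=\{\mathrm{wt}(z)\le m/8\},\qquad E_2=\{\mathrm{wt}(G(x)+z)\le m/8\}.
$$

The event $E_i$ is determined by $\Pi_iy$. Hoeffding's inequality gives $p^*(E_i)=p_i(E_i)\ge1-e^{-m/128}$. On $E_1\cap E_2$ we have $\mathrm{wt}(G(x))\le m/4$. A uniform vector has such small weight with probability at most

$$
2^{0.82m}(q-1)^{m/4}q^{-m}\le q^{-m/6},
$$

as one checks separately for $q=2$ and $q\ge4$.

*What a decoder can find.* A query with a prefix shorter than $n$ returns the uniform distribution. Any other answer is determined by the prefix and one view $V_x=G(x)$. These views satisfy Lemma 2. Take a decoder with fewer than $N$ queries, and let it also inspect the view of its output. Averaging over instances,

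$$
\mathbb E\,\mu(E_1\cap E_2)\le N^2\rho+Nq^{-m/6}. \tag{3}
$$

If this is $o(1)$, some instance has $\mu(E_1\cap E_2)=o(1)$, and hence $\min_i\mu(E_i)\le\frac12+o(1)$. Both conclusions follow once $m\to\infty$.

*Parameters.* At arity three, take $m=\lfloor\ell/(C+1)\rfloor$. Then (3) is $o(1)$ for $N\le q^{m/7}$.

At arity two, take $m=\lceil\Psi/\log q\rceil$ and $s=\lfloor n/(m+1)\rfloor$. We have $\sqrt\ell\le m\le\sqrt{\ell\log(2\ell)}+1$, so

$$
\log(1/\rho)=\Omega\big((\ell/m)\log(\ell q)\big)=\Omega(\Psi),\qquad m\log q\ge\Psi.
$$

Thus (3) is $o(1)$ for $N\le2^{\beta\Psi}+1$ when $\beta$ is small enough. ∎

### B.2 The decoder for a uniform background

Both of our decoders use the next lemma. It does not require finding the correct feature map.

**Lemma 3 (Sampling by refutation).** Fix a list of at most $F\ge1$ statements about the models, and a finite set of hypotheses. Each hypothesis asserts some of the statements, and at least one asserts only true statements.

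Each hypothesis $h$ has a randomized *trial* using at most $T$ queries. A trial accepts a string, rejects, or raises an *alarm* that names a false statement asserted by $h$. Suppose that, for some $\gamma\in[0,1/4]$ and numbers $\kappa_h\in[\kappa,1]$ with $\kappa>0$,

1. $\Pr[\text{accept }y]\le\kappa_h\,p^*(y)$ for all $y$;
2. $\Pr[\text{accept}]+\Pr[\text{alarm}]\ge(1-\gamma)\kappa_h$.

Then, for $0<\eta\le1/4$, one can sample within total variation $\gamma+3\eta$ of $p^*$ using $O(TF(\eta\kappa)^{-1}\log(2F/\eta))$ queries.

*Proof.* Let $R=\lceil(\eta\kappa)^{-1}\ln((F+1)/\eta)\rceil$. Choose a hypothesis that asserts no statement already found false, and run $R$ trials. If an alarm occurs, record its statement and start a new round. Each restart records a new false statement, so there are at most $F+1$ rounds.

The chance that we stop at a hypothesis with alarm probability above $\eta\kappa$ is at most $(F+1)e^{-\eta\kappa R}\le\eta$. Otherwise the final $h$ accepts with probability between $(1-\gamma-\eta)\kappa_h$ and $\kappa_h$. Both $p^*$ and the law of an accepted string then dominate the measure $y\mapsto\Pr[\text{accept }y]/\kappa_h$. This measure has mass at least $1-\gamma-\eta$, so the two laws are within $\gamma+\eta$.

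Run $R$ fresh trials and output the first accepted string, or an arbitrary string if there is none. The latter has probability at most $e^{-\kappa R/2}\le\eta$. ∎

**Proof of Theorem 2.** Absorb $M_0$ into $M_k$, which changes neither the models nor $p^*$. Fix an integer $s\ge1$ and put $\eta=\varepsilon/8$. A hypothesis $h$ is a bijection of arity two together with a partition of its features into $M_1,\dots,M_k$. There are at most $(k\ell^2q^{q^2})^\ell$ hypotheses. In this proof, $M_i$ and $\Pi_i$ refer to $h$.

*Components.* Let $\Gamma_i$ be the multigraph on $[\ell]$ with one edge or loop for each feature in $M_i$, joining the positions that it reads. A component $K$ with $e(K)$ features has $e(K)\ge|K|-1$. A bijection sends uniform strings to uniform strings. Hence these features take each joint value on exactly $q^{|K|-e(K)}$ patterns in $\mathcal X^K$. In particular, $|K|-e(K)\in\{0,1\}$.

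Call $K$ *large* if $|K|>s$, and *small* otherwise. Let $c_h$ be the sum of $|K|-e(K)$ over the large components of all the $\Gamma_i$. Each large component uses at least $s$ of the $\ell$ features, so $c_h\le\ell/s$.

Let $\mathcal N_i(y)$ be the set of strings that have the same value of $\Pi_i$ as $y$ and agree with $y$ on every large component of $\Gamma_i$. Counting patterns on the small components gives

$$
\prod_{i=1}^k|\mathcal N_i(y)|=q^{\sum_i(\ell-|M_i|)-c_h}=q^{(k-1)\ell-c_h}. \tag{4}
$$

*Statements.* For $1\le|K|\le s$ and $u,v\in\mathcal X^K$, the statement $(i,K,u,v)$ says that replacing the pattern $u$ on $K$ by $v$ never changes the $p_i$-probability of a string. There are at most $F=k(\ell q^2)^s$ statements. The hypothesis asserts those for which $K$ is a small component of $\Gamma_i$ and $u,v$ give the same values to its features. The true hypothesis asserts only true statements, because with a uniform background $p_i$ is a function of expert $i$'s features.

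*Trial.* Draw independent strings $y^i\sim p_i$, and let $y$ be the unique string with $\Pi_iy=\Pi_iy^i$ for all $i$. Say that the tuple *matches* if $y^i\in\mathcal N_i(y)$ for all $i$. Reject if it does not match. Otherwise transform each $y^i$ into $y$, one small component of $\Gamma_i$ at a time, evaluating $p_i$ along the way. Raise an alarm if a step changes the value, and accept $y$ if none does. This uses $O(k\ell^2)$ queries.

A tuple that leads to accepting $y$ has probability

$$
\prod_ip_i(y^i)=\prod_ip_i(y)=q^{-(k-1)\ell}p^*(y).
$$

By (4), condition 1 of Lemma 3 holds for every $h$, with $\kappa_h=q^{-c_h}\ge\kappa:=q^{-\ell/s}$. For the true hypothesis every matching tuple is accepted, so its match probability is exactly $\kappa_h$.

*Screening.* A wrong hypothesis might match too rarely to satisfy condition 2. However, deciding whether a given tuple matches takes no queries, so one sample can test all hypotheses at once. Draw

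$$
O\Big((\eta\kappa)^{-2}\big(\ell\log(k\ell^2q^{q^2})+\log(1/\eta)\big)\Big)
$$

tuples in advance. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all empirical match probabilities are accurate to within $\eta\kappa$.

Keep the hypotheses whose estimate is at least $(1-\eta)\kappa_h$. When the estimates are accurate, the true hypothesis is kept, and every kept hypothesis satisfies condition 2 with $\gamma=2\eta$. Apply Lemma 3, and output an arbitrary string if the hypotheses run out. The total error is at most $6\eta\le\varepsilon$.

Finally, take $s=\lceil\sqrt{\ell\log q/\log(\ell q)}\rceil$. Then $\log F=O(\Psi)$ and $\log(1/\kappa)\le\Psi$. Since $\log(\ell q)\le\Psi$ and $k\le\ell$, the remaining polynomial factors are also $2^{O(\Psi)}$. ∎

### B.3 Arbitrary backgrounds

Write $\lambda=\log(2\ell/B)\ge1$, so that $\Phi=\sqrt{B\ell\lambda}$.

**Proof of Theorem 3, upper bound.** Absorb $M_0$ into $M_2$. Every feature of a bijection is balanced, and every balanced function of two bits is affine. After relabeling feature values, we may assume that $\mathcal D$ is linear. In particular, $\mathbb F_2^\ell=\ker\Pi_2\oplus\ker\Pi_1$.

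Add a position $0$ with $y_0=0$. Each feature is now the sum of two positions, which we regard as an edge. The space $\ker\Pi_i$ has a basis consisting of the indicator vectors of those components of the $M_i$-graph that avoid $0$. A component with more than $s$ vertices uses at least $s$ edges. Hence at most $c=\lfloor\ell/s\rfloor$ vectors in the two bases have weight above $s$.

*Hypotheses.* A hypothesis is a pair $(S_1,S_2)$ of disjoint sets of vectors of weight at most $s$, whose union is linearly independent and has size at least $\ell-c$. Write $r_i=p_i/p_b$. The hypothesis asserts that the following identities hold for all $y$:

$$
\begin{aligned}
r_2(y+u)&=r_2(y) &&(u\in S_1),\\
r_1(y+v)&=r_1(y) &&(v\in S_2),\\
p_b(y)\,p_b(y+u+v)&=p_b(y+u)\,p_b(y+v)\quad &&(u\in S_1,\ v\in S_2).
\end{aligned}
$$

There are at most $F=3(e\ell/s)^{2s}$ possible statements. Taking $S_1$ and $S_2$ to be the basis vectors of weight at most $s$ in $\ker\Pi_2$ and $\ker\Pi_1$, respectively, gives a hypothesis whose statements are all true.

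*An acceptance weight.* Let $W$ be the span of $S_1\cup S_2$. By elimination, $W$ is defined by at most $c$ equations whose last positions are distinct. Let $P$ be the set of these positions. In any coset of $W$, the tokens outside $P$ are free, and each token in $P$ is determined by earlier ones. Put $\kappa=2^{-Bc}$ and

$$
\alpha(y')=\frac{\kappa}{\prod_{t\in P}p_b(y'_t\mid y'_{<t})}\le1.
$$

Sampling the free tokens from $p_b$ and forcing the others defines a probability distribution on each coset. Therefore

$$
\sum_{y'\in y+W}p_b(y')\,\alpha(y')=\kappa\qquad\text{for every }y. \tag{5}
$$

*Trial.* Draw independent strings $y^1\sim p_1$ and $y^2\sim p_2$. Reject unless $y^1+y^2\in W$. Otherwise write $y^1+y^2=w_1+w_2$ with $w_i\in\operatorname{span}S_i$, and set

$$
(y,y')=\sigma(y^1,y^2):=(y^1+w_2,\ y^2+w_2).
$$

Expand each $w_i$ as a sum of elements of $S_i$ in a fixed order. Adding partial sums of the two expansions to $y^1$ gives a grid of $O(\ell^2)$ points with corners $y^1,y,y^2,y'$. Check the asserted identities on its edges and squares, using $O(\ell^3)$ queries. Raise an alarm if one fails. Otherwise accept $y$ with probability $\alpha(y')$, and reject with the remaining probability.

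If there is no alarm, telescoping gives $r_1(y)=r_1(y^1)$, $r_2(y)=r_2(y^2)$ and $p_b(y)p_b(y')=p_b(y^1)p_b(y^2)$. Hence

$$
p_1(y^1)\,p_2(y^2)=p^*(y)\,p_b(y'). \tag{6}
$$

Let $E$ be the set of pairs whose sum lies in $W$. The map $\sigma$ preserves the sum, so it is an involution of $E$. Equations (5) and (6) now give condition 1 of Lemma 3 with $\kappa_h=\kappa$.

*Missing mass causes alarms.* Exchanging the *true* second blocks of $y^1$ and $y^2$ carries $p_1\otimes p_2$ to $p^*\otimes p_b$. This exchange adds the same vector to both strings, namely the $\ker\Pi_1$-component of their sum. It therefore preserves $E$, whatever the hypothesis, and

$$
(p_1\otimes p_2)(E)=(p^*\otimes p_b)(E).
$$

Let $A\subseteq E$ be the set of pairs that raise an alarm. Summing (6) over $E\setminus A$ and subtracting gives $(p^*\otimes p_b)(\sigma A)=\Pr[\text{alarm}]$. By (5) and $\alpha\le1$,

$$
\Pr[\text{accept}]=\sum_{(y,y')\in E\setminus\sigma A}p^*(y)\,p_b(y')\,\alpha(y')\ \ge\ \kappa-\Pr[\text{alarm}].
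$$

This is condition 2 with $\gamma=0$.

Take $s=\lceil\sqrt{B\ell/\lambda}\rceil\le\ell$. Then $Bc\le\Phi$ and $\log(e\ell/s)=O(\lambda)$, so $\log F=O(\Phi)$. Lemma 3 with $\eta=\varepsilon/4$ completes the proof. ∎

**Proof of Theorem 3, lower bound.** The case $B=1$ is Theorem 1. The class of instances grows with $B$, and $\Phi=\Theta(\ell)$ when $B=\Theta(\ell)$. It therefore suffices to treat $2\le B\le c_0\ell$ for a small absolute constant $c_0\le1/2$.

*Parameters.* Set

$$
m=\lceil\Phi/B\rceil,\qquad n'=(B-1)m,\qquad n=\ell-Bm.
$$

Then $n'\ge\Phi/2$, and $n\ge\ell/2$ if $c_0$ is small. Since $\lambda\ge2$, we have $m\ge\sqrt{2\ell/B}$ and hence $\log m\ge\lambda/2$. Draw $H$ from Lemma 1(a) with $s=\lfloor n/(m+1)\rfloor=\Omega(\sqrt{B\ell/\lambda})$. This gives $\rho\le2^{-\Omega(\Phi)}$.

*The models.* Write $y=(x,\tau,z)$, with lengths $n,n',m$. Use the features $\Pi_1y=z$ and $\Pi_2y=(x+Hz,\tau)$, which have arity two.

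Under $b_1$, the bits of $z$ are independent and equal one with probability $2^{-B}$. Let $b_2$ be uniform. Then $p_b$ satisfies the required lower bound on its next-token probabilities. Let $a_1$ output the all-ones vector $\mathbf 1$ with probability $0.99$ and a uniform vector otherwise.

Put $\theta=b_1(\mathbf 1)/b_1(\mathbf 0)\le2^{-n'}$, and draw a uniformly random function $f:\mathbb F_2^n\to\mathbb F_2^{n'}$. Define

$$
a_2(w,\tau)=2^{-n-1}\Big(\mathbb I[\tau=f(w)]-\theta\,\mathbb I[\tau=f(w+H\mathbf 1)]+(1+\theta)2^{-n'}\Big).
$$

This is positive, and its sum over $\tau$ is $2^{-n}$ for each $w$. These choices specify an instance through Definition 1. Neither $p_b$ nor $p_1$ depends on $H$ or $f$.

*What composition requires.* The event $z=\mathbf 1$ is determined by $\Pi_1y$ and has $p_1$-probability at least $0.99$. The event $\tau=f(x+Hz)$ is determined by $\Pi_2y$ and has $p_2$-probability at least $(1-\theta)/2$. A successful decoder satisfies both with probability at least $0.29-\theta/2\ge1/4$. With at least this probability, its output has $\tau=f(x+H\mathbf 1)$.

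*What a decoder can find.* Let the view $V_x$ be the table $z\mapsto f(x+Hz)$. Its entries are independent and uniform, and these views satisfy Lemma 2. Under $p_2$, the block $x$ is uniform and

$$
p_2(\tau,z\mid x)=\tfrac12\,b_1(z)\Big(\mathbb I[\tau=V_x(z)]-\theta\,\mathbb I[\tau=V_x(z+\mathbf 1)]+(1+\theta)2^{-n'}\Big).
$$

Summing over $z$ gives

$$
p_2(\tau\mid x)=\tfrac12(1+\theta)2^{-n'}+\tfrac12\sum_z\big(b_1(z)-\theta\,b_1(z+\mathbf 1)\big)\,\mathbb I[\tau=V_x(z)].
$$

The coefficient of the term $z=\mathbf 1$ is zero by the choice of $\theta$. Hence a query whose prefix does not contain all of $\tau$ has an answer that does not involve $V_x(\mathbf 1)$. Any longer query involves this entry only through the single test $\tau=V_x(\mathbf 1)$.

Take a decoder with fewer than $N$ queries, and count its output as one more test. Pass to independent views by Lemma 2. Condition on the decoder's randomness and on all entries $V_x(z)$ with $z\ne\mathbf 1$. Until a test succeeds, the sequence of tests is fixed, and each has success probability $2^{-n'}$. Averaged over the real instances, the output therefore has $\tau=f(x+H\mathbf 1)$ with probability at most

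$$
N^2\rho+N2^{-n'}.
$$

For this to be at least $1/4$, we need $N\ge2^{\Omega(\Phi)}$. ∎
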